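# Locally modelled regression and the price of locality for fractal-type functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local estimator predicts the response to a new curve from the responses of $k$ neighbours among $n$ observed curves. We determine, up to logarithmic factors, the smallest integrated squared error that a method using $k$ responses on average can guarantee. The covariate is Hilbert-valued, has small ball probabilities of order $h^d$, and is approximated at a polynomial rate by an orthonormal sequence. The regression operator has Hölder smoothness $s>1$, with derivatives measured in Hilbert–Schmidt norm. The worst case is taken over all such designs and operators. The rate contains a term which is absent in finite dimension and is already present for linear operators. Because of this term, attaining the minimax risk $R$ takes polynomially more than the $1/R$ neighbours that suffice in finite dimension. For some parameter values it takes a fixed fraction of the sample. The lower bound covers every semi-metric computed from the covariates and every sequential choice of neighbours. The upper bound is attained by the locally modelled estimator of Barrientos-Marin, Ferraty and Vieu, with one locating function computed from the covariates.

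**Keywords:** functional data; locally modelled regression; minimax rates; nearest neighbours; small ball probabilities

**AMS Subject Classification:** 62G08; 62C20; 62R10

Nonparametric regression on a functional variable is mostly carried out by local methods (Ferraty and Vieu 2006). Their justification comes from $\mathbb R^d$. There, for a regular design and smoothness $s$, a local polynomial fitted to $k$ neighbours has risk of order $(k/n)^{2s/d}+1/k$, and the best $k$ gives the minimax rate (Stone 1982; see also Fan 1993). Locality thus costs nothing: the minimax risk $R$ is reached with about $1/R$ responses, which would be needed even to estimate a constant.

Barrientos-Marin, Ferraty, and Vieu (2010) carried the local linear idea to curves by means of two locating functions. One of them, $\delta$, selects the neighbours, and the other, $\beta$, is the local regressor. They obtained the bias $h^\nu$ of the local constant estimator under a Lipschitz-type condition, and left open the best choice of the local regressor and of the bandwidth. Other local linear estimators were studied by Baíllo and Grané (2009) and Berlinet, Elamine, and Mas (2011). Ferraty and Nagy (2022) assume a Hilbert–Schmidt Hessian and local moment conditions. Their bias bound is $h^2$ plus $h$ times the norm of the part of the gradient outside the fitted directions. Jirak, Kneip, Meister, and Pahl (2025) obtain polynomial rates for local polynomials under supersmoothness. Lower bounds are known for smoothness at most one (Kpotufe 2011; Mas 2012). Stone's rate extends to smooth manifolds (Bickel and Li 2007) and, nearly, to low-dimensional subsets of a Euclidean space, with constants that grow with the ambient dimension (Jiao, Shen, Lin, and Huang 2023). None of these results says how well a local method can do on curves when $\delta$ and $\beta$ are chosen as well as possible.

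We answer this question for designs of fractal order $d$ whose curves are approximated within $M^{-\alpha}$ by $M$ basis functions, and for operators of Hilbert–Schmidt Hölder smoothness $s>1$. Up to logarithmic factors, the best worst-case integrated risk with $k$ responses per prediction is

$$\psi(n,k)=R_n+\frac1k+\Delta(n,k),\qquad \Delta(n,k)=\min\Big\{n^{-\frac1{d+1}}\,k^{-\frac d{2d+2}},\ k^{-\frac{2\alpha+1}{2\alpha+2}}\Big\}.\tag{1}$$

Here $R_n$ is the rate without any restriction on $k$, which we also compute. The term $\Delta$ is the price of locality. It shows that, under these assumptions, the familiar bound "squared bias $h^{2\nu}$ plus variance $1/(nh^d)$" cannot hold uniformly for any $\nu>1$, whatever the estimator with bandwidth $h$. Local learning as a general principle goes back to Bottou and Vapnik (1992). Backurs, Blum, and Gupta (2020) count the responses used per prediction and give upper bounds for Lipschitz classes. We know of no earlier lower bound of the form $\Delta$.

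Section 1 states the problem and Section 2 constructs the estimator. Section 3 evaluates (1) in an example. The theorems are in Section 4, and their proofs are in the appendices.

## 1. Position of the problem

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space. Let $(\mathcal X_i,Y_i)$, $i=0,\dots,n$, be independent copies of a pair $(\mathcal X,Y)\in\mathcal H\times\mathbb R$ with

$$Y=m(\mathcal X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathcal X)=0 .$$

The response $Y_0$ is not available, and the risk of an estimator $\widehat m$ is $\mathbb E(\widehat m(\mathcal X_0)-m(\mathcal X_0))^2$.

Fix a kernel $K\ge0$ that is positive on $[0,1/2]$ and vanishes outside $[0,1]$. Put $K_i=K(|\delta(\mathcal X_i,\chi)|/h)$ and $\beta_i=\beta(\mathcal X_i,\chi)$. The local constant estimator is $m_{\rm LCRE}(\chi)=\sum_{i=1}^nK_iY_i/\sum_{i=1}^nK_i$. The locally modelled estimator $m_{\rm LMRE}(\chi)$ is the value of $a$ in the problem

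$$\min_{(a,b)\in\mathbb R^2}\ \sum_{i=1}^n(Y_i-a-b\beta_i)^2K_i.\tag{2}$$

Both are set to zero if all the $K_i$ vanish.

We compare them with a much larger family. A *procedure* sees $\mathcal X_0,\dots,\mathcal X_n$ and may use independent randomisation. It reads responses one at a time. The next index, the decision to stop and the prediction may depend in any measurable way on what has been seen. Let $I$ be the set of indices read. The procedure has *budget* $k$ if $\mathbb E|I|\le k$ under every distribution in the model.

Any fit to $k$ neighbours has budget $k$, for any semi-metric, basis or penalty computed from the covariates. In spectrometry, $k$ would be the number of chemical analyses on which one prediction rests.

## 2. A multiscale locally modelled regression

### 2.1. *Construction of the weights*

Take $\delta(x,y)=\|x-y\|$, a bandwidth $h\le1$ and a smoothness $s>1$. Put $\ell=\lceil s\rceil-1$ and $H_j=2^{-j}h/4$. The construction treats the points $x_0=\chi$, $x_1=\mathcal X_1,\dots,x_n=\mathcal X_n$ symmetrically. Greedy selections and ties follow the lexicographic order in a fixed basis.

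For $j\ge0$, select greedily a maximal subset $\mathcal N_j$ of these points with mutual distances larger than $H_j/2$. Given a depth $J\ge0$, let $c_J(x)$ be the point of $\mathcal N_J$ nearest to $x$. Then let $c_{j-1}(x)$ be the point of $\mathcal N_{j-1}$ nearest to $c_j(x)$, for $j=J,\dots,1$. At each of the $n+1$ points,

$$\|c_j(x)-c_{j-1}(x)\|\le H_j,\qquad \|x-c_j(x)\|\le H_j.\tag{3}$$

Define matrices indexed by $u,v\in\{0,\dots,n\}$ by

$$(\Gamma_j)_{uv}=1_{\{c_j(x_u)=c_j(x_v)\}}\sum_{i=0}^{\ell}\gamma_{ji}^2\,\langle x_u-c_j(x_u),\,x_v-c_j(x_v)\rangle^i,$$

where $\gamma_{0i}=1$ and $\gamma_{ji}=H_j^{s-i}$ for $j\ge1$. For positive rational numbers $\lambda_0,\dots,\lambda_J$, set

$$\Gamma=\sum_{j=0}^J\lambda_j\Gamma_j,\qquad S=\Gamma(\mathrm{Id}+\Gamma)^{-1},\qquad \mathrm{Cr}(J,\lambda)=\operatorname{tr}S+\sum_{j=0}^J\frac{|\mathcal N_j|}{\lambda_j}+nH_J^{2s}.$$

Choose the first $(J,\lambda)$, in a fixed enumeration, for which $\mathrm{Cr}\le1+\inf\mathrm{Cr}$. The estimator is

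$$\widehat m_h(\chi)=m_{\rm LCRE}(\chi)+\sum_{v=1}^nS_{0v}\,\big(Y_v-m_{\rm LCRE}(\chi)\big).\tag{4}$$

The matrix $S$ is block diagonal along the level sets of $c_0$, which have diameter at most $h/2$. Hence (4) involves only responses with $K_v>0$.

### 2.2. *The locating function*

Suppose that some $K_v$ is positive. Then $\widehat m_h(\chi)=\sum_vW_vY_v$ with $\sum_vW_v=1$, the sums running over the indices with $K_v>0$. Define

$$\beta_v=\frac{W_v}{K_v}-\sum_u\frac{W_u^2}{K_u}.\tag{5}$$

We have $\sum_vW_v\beta_v=0$, and $(W_v)$ is a linear combination of $(K_v)$ and $(K_v\beta_v)$. The normal equations of (2) therefore give $\sum_vW_v(Y_v-a-b\beta_v)=0$, that is, $a=\widehat m_h(\chi)$. So $\widehat m_h$ is the estimator $m_{\rm LMRE}$ with locating function (5).

### 2.3. *Comments*

The last identity is elementary and applies to any local weights that sum to one. It shows that a single local regressor is no restriction once it may depend on the covariates. The function (5) need not be a linear functional, nor comparable to $\delta$. It is also more expensive to compute than a fixed $\beta$: the budget counts responses, not arithmetic operations.

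For a given $h$, the construction uses only $s$. It needs neither the fractal order, nor the smoothness of the curves, nor a basis in which they are smooth.

Two ingredients are borrowed. Telescoping local approximations along nets goes back to Kolmogorov and Tikhomirov (1959); see Gaillard and Gerchinovitz (2015) for a regression algorithm based on chaining. Including the query point in the design matrix follows Vovk (2001) and Forster and Warmuth (2002).

## 3. The trade-off in action

Take $d=4$ and operators with a Lipschitz gradient ($s=2$). The table gives the exponent $e$ for which the best worst-case risk has order $n^{-e}$. The first row is classical. The others follow from Corollary 4.3, under hypotheses (H1)–(H4) below.

| | $k=n^{1/3}$ | $k=n^{1/2}$ | $k=n^{2/3}$ | $k=n^{3/4}$ |
|---|---|---|---|---|
| Regular design in $\mathbb R^4$ | 1/3 | 1/2 | 1/2 | 1/2 |
| Curves with $\alpha=1$ | 1/3 | 2/5 | 1/2 | 1/2 |
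| Curves with $\alpha=1/4$ | 1/3 | 2/5 | 7/15 | 1/2 |

The minimax rate is $n^{-1/2}$ in all three rows. For curves, no procedure reaches it with the classical $n^{1/2}$ neighbours.

Here is the idea behind $\Delta$. Give a separate intercept to each cell of radius $r$, and let the $k$ neighbours share one slope. The intercepts cost $1/(nr^d)$. In fixed dimension the slope costs $1/k$. In infinite dimension a ridge fit of the slope, applied to displacements of length $r$, costs $r/\sqrt k$. Minimising over $r$ gives the first entry of $\Delta$. The second entry has the form of the prediction rates for functional linear regression with $k$ observations (Crambes, Kneip, and Sarda 2009).

## 4. Asymptotic properties

Fix $d>0$, $\alpha\ge1/d$, $s>1$ and $L\ge1$. Let $\mathcal S$ be the support of $\mathcal X$, let $B(\chi,h)$ be the closed ball, and put $\varphi_\chi(h)=P(\mathcal X\in B(\chi,h))$. The first hypothesis is a uniform two-sided form of the fractal condition in Appendix 1 of Barrientos-Marin et al. (2010).

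**(H1)** $\mathcal S\subset B(0,1/2)$, and $L^{-1}h^d\le\varphi_\chi(h)\le Lh^d$ for all $\chi\in\mathcal S$ and $0<h\le1$.

The second describes the smoothness of the curves.

**(H2)** There is an orthonormal sequence such that the projection $\Pi_M$ on its first $M$ elements satisfies $\|x-\Pi_Mx\|\le LM^{-\alpha}$ for all $x\in\mathcal S$ and $M\ge1$.

It holds for curves in a Sobolev ball of order $\alpha$. For $\alpha=1/d$ it follows from (H1) after enlarging $L$ (Appendix 1), so this case assumes no smoothness of the curves.

We identify a Hilbert–Schmidt $i$-linear form with an element of $\mathcal H^{\otimes i}$. All norms of derivatives are taken in that space.

**(H3)** On the open unit ball, $m$ is $\ell$ times Fréchet differentiable, $\|D^im\|\le1$ for $0\le i\le\ell$, and $\|D^\ell m(x)-D^\ell m(y)\|\le\|x-y\|^{s-\ell}$.

For $s\le2$ this is the usual Hölder condition on the gradient. The Hilbert–Schmidt norm is a restriction only for $s>2$.

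**(H4)** $\mathbb E(\varepsilon^2\mid\mathcal X)\le1$.

Let $\mathcal R(n,k)$ be the infimum, over procedures of budget $k$, of the largest risk under (H1)–(H4). To define $R_n$ in (1), put

$$\rho=1-\frac1{\alpha d}\in[0,1),\qquad G(p)=\int_0^p\rho^{\lfloor v\rfloor}\,dv\qquad(0^0=1),$$

$$s^*=\begin{cases}s,& s\le1+d/2,\\ d/2+G(s-d/2),& s>1+d/2,\end{cases}\qquad R_n=n^{-\frac{2s^*}{2s^*+d}}.$$

Thus $R_n$ is Stone's rate up to $s=1+d/2$. This threshold reflects the exponent $1/2+1/d$ in the entropy of convex hulls (Ball and Pajor 1990). Beyond it, each further derivative is worth $\rho$ times the preceding one. In all cases $1<s^*\le d(\alpha+1/2)$.

Throughout, $n\ge2$ and $1\le k\le n$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\alpha,s,L$. The constant $L_0=L_0(d,\alpha)$ is that of Lemma A.1.

**THEOREM 4.1** *Let $L\ge L_0$, $\Delta=\Delta(n,k)$ and $\Lambda=1+\log n/\log(2+k\Delta)$. For any procedures $\widehat m_1,\dots,\widehat m_T$ of budget $k$, there is a distribution satisfying (H1)–(H4), with standard Gaussian errors, under which*

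$$P\left(\min_{t\le T}|\widehat m_t(\mathcal X_0)-m(\mathcal X_0)|^2\ge\frac c{T^2}\Big(R_n+\frac1k+\frac{\Delta}{\Lambda^2}\Big)\right)\ge\frac12 .$$

*If $k\Delta\ge1$, the same holds with threshold $c\Delta/(T\Lambda)^2$ and a linear operator $m$.*

The case $T=1$ bounds $\mathcal R(n,k)$ from below. The general case shows that selecting among $n^{o(1)}$ procedures of budget $k$ cannot improve the exponent, even if the selection uses all the responses, as cross-validation does.

**THEOREM 4.2** *Under (H1)–(H4), the estimator $\widehat m_h$ with $h=(k/(Ln))^{1/d}$ has budget $k$, and its risk is at most*

$$C\left[R_n(\log n)^{\iota}+\frac1k+\min\Big\{n^{-\frac1{d+1}}k^{-\frac d{2d+2}},\ k^{-\frac{2\alpha+1}{2\alpha+2}}(\log2k)^{\ell-1}\Big\}\right].$$

*Here $\iota=1$ if $s-d/2=1$, or if $\rho>0$ and $s-d/2$ is a positive integer. Otherwise $\iota=0$.*

Since $\Lambda\le C\log n$, the two theorems determine $\mathcal R(n,k)$ up to logarithmic factors for every $k$.

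**COROLLARY 4.3** *Consider the model (H1)–(H4) with $L\ge L_0$.*

(i) *Let $k=n^\gamma$ with $\gamma\in[0,1]$. With constants depending also on $\gamma$,*
$$c\,\psi(n,k)\le\mathcal R(n,k)\le C\,\psi(n,k)(\log n)^{\ell}.$$
*The logarithm can be removed if $s\ne1+d/2$ and either $s\le2$ or $\alpha=1/d$. The lower bound holds for a single known design that does not depend on $n$.*

(ii) *Put*
$$k_n^*=R_n^{-1-\min\{1-1/s^*,\ 1/(2\alpha+1)\}}.$$
*If $\mathcal R(n,k_n)=O(R_n)$, then $\liminf k_n/k_n^*>0$. Conversely, $k_n^*\le n$, and budget $k_n^*$ gives risk of order $R_n$ up to the logarithm in (i). If $\alpha=1/d$ and $s>1+d/2$, then $k_n^*=n$, so no estimator whose bandwidth tends to zero attains the minimax rate.*

(iii) *Let $\nu>1$ and $h=n^{-1/(2\nu+d)}$. There is $\eta>0$ such that, for large $n$, every procedure reading only responses with $\|\mathcal X_i-\mathcal X_0\|\le h$ has risk at least $n^{\eta}\{h^{2\nu}+1/(nh^d)\}$ for some design and some linear $m$ in the model.*

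The proofs rest on two lemmas. The first is a small-ball version of the van Trees inequality (Gill and Levit 1995), in which only the responses read contribute information.

**LEMMA 4.4** *Fix a design satisfying (H1)–(H2), and let the errors be standard Gaussian and independent of it. Let $f:\mathcal S\to\mathbb R^N$ be measurable with $\|f\|\equiv\epsilon>0$. Suppose that, for each $\theta\in[-1,1]^N$, the function $m_\theta=\langle\theta,f\rangle$ is the restriction to $\mathcal S$ of an operator satisfying (H3). Suppose also that*
$$P\big(|\langle f(\mathcal X_1),f(\mathcal X_0)\rangle|>\mu\epsilon^2\big)\le\varpi.$$
*If $\theta$ has density $\prod_l\cos^2(\pi\theta_l/2)$, then for every procedure of budget $k$ and every $t>0$,*
$$P\big(|\widehat m(\mathcal X_0)-m_\theta(\mathcal X_0)|<t\big)\le t\sqrt{\mathcal I},\qquad \mathcal I=\frac{\pi^2}{\epsilon^2}+k\mu^2+n\varpi .$$

**LEMMA 4.5** *Assume (H3), (H4) and $\mathcal S\subset B(0,1/2)$. The risk of $\widehat m_h$ is at most $Cn^{-1}\,\mathbb E(1+\inf\mathrm{Cr})$.*

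Theorem 4.1 comes from three applications of Lemma 4.4. The term $\Delta$ uses a design in which the fine displacements of different cells are nearly orthogonal, although they lie in a space of much smaller dimension than the number of cells. Every response from another cell then says little about the query, wherever that cell lies. Theorem 4.2 comes from Lemma 4.5 and a bound on the linear complexity of tensor powers of the curves (Lemma A.2).

## 5. Conclusion and open questions

Under (H1)–(H4), and up to logarithms, the norm is a worst-case optimal choice of $\delta$ and (5) is an optimal choice of $\beta$ at every budget. Local modelling then improves polynomially on the Lipschitz rate $n^{-2/(d+2)}$. The full improvement needs many more neighbours than in finite dimension.

The results concern integrated risk and least favourable designs. A particular design, such as a smooth manifold, may carry no price of locality. Infinite-dimensional Gaussian designs do not satisfy (H1) and are not covered. For $s>2$ with operator norms in (H3), the lower bound remains valid, but we have no matching upper bound. We have not determined the exact logarithmic factors outside the cases in Corollary 4.3(i).

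## Appendix 1. Remarks on (H1) and (H2)

Let $z\in\mathcal S$ and $0<r\le H\le1$. If $E\subset\mathcal S\cap B(z,H)$ has mutual distances larger than $r$, the balls of radius $r/2$ around its points are disjoint and lie in $B(z,2H)$. By (H1),

$$|E|\le C(H/r)^d.\tag{A1}$$

The case $H=1$ covers all of $\mathcal S$. In particular, $|\mathcal N_j|\le CH_j^{-d}$.

Now list maximal $2^{-j}$-separated subsets of $\mathcal S$ for $j=0,1,\dots$, and orthonormalise the list, extending it if it is finite. The first $C2^{jd}$ vectors span a space within $2^{-j}$ of every point of $\mathcal S$. This gives (H2) with $\alpha=1/d$ and a larger constant.

We next build the designs for the lower bounds. Let $\omega_1,\omega_2,\dots$ be independent and uniform on $\{0,1\}$, and put $\eta_j=2^{-j/d}$. Let $d'=\lceil d\log_23\rceil$, and let $b_0,\dots,b_{d'-1}$ be the canonical basis of $\mathbb R^{d'}$. Define
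$$Z=\sum_{j\ge1}\eta_j\,\omega_j\,b_{j\bmod d'}.$$

**LEMMA A.1** *For $j\ge1$, let $U_j$ be a function of $(\omega_1,\dots,\omega_j)$ with values in the unit ball of $\mathbb R^{t_j}$, where $1\le t_j\le4\eta_j^{-1/\alpha}$. There are $c_0=c_0(d)>0$ and $L_0=L_0(d,\alpha)$ such that*
$$\mathcal X=c_0\,(Z,\ \eta_1U_1,\ \eta_2U_2,\ \dots),$$
*written in an orthonormal basis of $\mathcal H$, satisfies (H1) and (H2) for every $L\ge L_0$.*

We call the coordinates occupied by $U_j$ *block $j$*.

*Proof* Choose $c_0$ with $2c_0\sum_{j\ge1}\eta_j\le1/2$. Suppose that $\omega$ and $\omega'$ first differ at index $j$. Since $2^{-d'/d}\le1/3$, coordinate $j\bmod d'$ gives
$$\|Z(\omega)-Z(\omega')\|\ge\eta_j\Big(1-\sum_{l\ge1}3^{-l}\Big)=\eta_j/2 .$$
The blocks before $j$ coincide, so
$$c_0\eta_j/2\le\|\mathcal X(\omega)-\mathcal X(\omega')\|\le C\eta_j.$$
The support is therefore the compact image of $\{0,1\}^{\mathbb N}$. Prescribing the first $j$ digits has probability $\eta_j^d$, and (H1) follows.

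The vector $Z$ and blocks $1,\dots,j$ occupy at most $C\eta_j^{-1/\alpha}$ coordinates. The remaining coordinates have norm at most $C\eta_j$. This gives (H2). All these constants depend only on $d$ and $\alpha$. ■

## Appendix 2. A technical lemma on tensor powers

Call a subset of a Hilbert space *$(N,w)$-flat* if it lies within distance $w$ of a linear subspace of dimension at most $N$.

Let $0<H\le1$, and let $\mathcal N\subset\mathcal S$ have at most $CH^{-d}$ points. Let $(e_z)_{z\in\mathcal N}$ be the canonical basis of $\mathbb R^{\mathcal N}$. For an integer $i\ge0$ and $r>0$, let $\mathcal T_i(r)$ be the set of tensors
$$e_z\otimes(x_1-z)\otimes\dots\otimes(x_i-z),$$
where $z\in\mathcal N$ and $x_1,\dots,x_i\in\mathcal S\cap B(z,H)$ have mutual distances at most $r$.

**LEMMA A.2** *Assume (H1) and (H2). With constants depending also on $i$ and $p$, the following hold for every $r>0$.*

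(i) *For every real $p\ge0$, the set $\mathcal T_i(r)$ is $(Cr^{-d},\,CH^{i-p}r^{G(p)})$-flat.*

(ii) *For $i\ge1$ and every integer $U\ge0$, the set $\mathcal T_i(r)$ is $\big(CH^{-d}2^U(U+1)^{i-1},\ C2^{-\alpha U}(U+1)^{(i-1)/2}\big)$-flat.*

*Proof* (i) The function $G$ is affine between consecutive integers. The bound for a real $p$ is thus a weighted geometric mean of the bounds for $\lfloor p\rfloor$ and $\lfloor p\rfloor+1$, and is at least the smaller of them. So we may take $p$ to be an integer. If $\rho=0$, then $G(p)=1$ for $p\ge1$, and it suffices to treat $p\le1$.

We use induction on $p$, for all $i$ and $r$. The elements of $\mathcal T_i(r)$ have norm at most $H^i$. The zero subspace therefore works if $p=0$. It also works if $r\ge H$, because $G(p)\le p$. If $r<H$ and $i=0$, take the span of the $e_z$.

Now let $p\ge1$, $i\ge1$ and $r<H$. By (A1), each $\mathcal S\cap B(z,H)$ has an $r$-net of at most $C(H/r)^d$ of its points. Put into the subspace all tensors $e_z\otimes(y-z)^{\otimes i}$ with $y$ in the corresponding net. There are at most $Cr^{-d}$ of them.

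Given an element of $\mathcal T_i(r)$, choose a net point $y$ within $r$ of $x_1$, and replace the $x_l$ by $y$ one at a time. The difference between the element and $e_z\otimes(y-z)^{\otimes i}$ is a sum of $i$ terms. After a fixed permutation of the factors, the $l$th term is
$$\xi\otimes v,\qquad \xi\in\mathcal T_{i-1}(2r),\quad v=x_l-y,\quad\|v\|\le2r .$$
It remains to approximate such products.

Let $\kappa=\lceil r^{-1/\alpha}\rceil$. Let $E_0$ be the range of $\Pi_\kappa$, and for $b\ge1$ let $E_b$ be the range of $\Pi_{2^b\kappa}-\Pi_{2^{b-1}\kappa}$. By (H2), $v=\sum_bv_b$ with $v_b\in E_b$ and $\|v_b\|\le Cr2^{-\alpha b}$.

In the cases under consideration, $G(p-1)<1/(1-\rho)=\alpha d$. Choose $\tau>1$ with $\tau G(p-1)<\alpha d$, and put
$$r_b=2r^\rho\,2^{\tau b/d}\ge2r .$$
Then $\xi\in\mathcal T_{i-1}(r_b)$. Let $V_b$ be the subspace given by the induction hypothesis for this set and the index $p-1$. Since $\rho d+1/\alpha=d$,
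$$\sum_b\dim(V_b\otimes E_b)\le C\sum_br_b^{-d}\,2^br^{-1/\alpha}\le Cr^{-d}\sum_b2^{(1-\tau)b}\le Cr^{-d}.$$
The distance from $\xi\otimes v$ to the sum of the spaces $V_b\otimes E_b$ is at most
$$C\sum_br2^{-\alpha b}H^{i-p}r_b^{G(p-1)}\le CH^{i-p}r^{1+\rho G(p-1)}\sum_b2^{-b(\alpha-\tau G(p-1)/d)}.$$
The series converges and $1+\rho G(p-1)=G(p)$. This proves (i).

(ii) This is the standard hyperbolic cross argument (Dũng, Temlyakov, and Ullrich 2018). Use the spaces $E_b$ with $\kappa=1$. The component of $x_l-z$ in $E_b$ has norm at most $C2^{-\alpha b}$. For each $z$, keep the spaces $e_z\otimes E_{b_1}\otimes\dots\otimes E_{b_i}$ with $b_1+\dots+b_i\le U$. At most $(u+1)^{i-1}$ multi-indices have sum $u$, and each gives dimension at most $2^u$. This proves the bound on the dimension. The omitted components are orthogonal, so their total squared norm is at most
$$C\sum_{u>U}(u+1)^{i-1}2^{-2\alpha u}\le C(U+1)^{i-1}2^{-2\alpha U}.\qquad■$$

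## Appendix 3. Proofs of the main results

Put $p_0=s-d/2$ and $r_*=n^{-1/(2s^*+d)}$, so that $R_n=r_*^{2s^*}=r_*^{-d}/n$. Define $i_*=0$ if $p_0\le1$. If $p_0>1$, define $i_*=\lceil p_0\rceil-1$ when $\rho>0$, and $i_*=1$ when $\rho=0$. In every case,

$$s^*=\frac d2+G(p)+(p_0-p)\rho^{i_*}\qquad\text{for }p\in\{i_*,i_*+1\}.\tag{A2}$$

***Proof of Lemma 4.4*** Condition on the covariates and on the randomisation. Put $v=f(\mathcal X_0)/\epsilon^2$ and $a_i=\langle v,f(\mathcal X_i)\rangle$. Then $a_0=1$ and $|a_i|\le1$. The derivative in $\theta$, along $v$, of the logarithm of the joint density of $(\theta,Y_1,\dots,Y_n)$ is
$$V=-\pi\sum_lv_l\tan(\pi\theta_l/2)+\sum_{i=1}^na_i\varepsilon_i,\qquad\text{and}\qquad \mathbb EV^2=\frac{\pi^2}{\epsilon^2}+\sum_{i=1}^na_i^2.$$
Let $E=\widehat m(\mathcal X_0)-m_\theta(\mathcal X_0)$ and $\phi(x)=\max(-t,\min(x,t))$. For fixed responses, the derivative of $E$ along $v$ is $-1$. The prior density vanishes on the boundary of the cube, so integration by parts in $\theta$ gives
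$$P(|E|<t)=\mathbb E[\phi(E)V].$$

Write $V=V_1+V_2$ with $V_2=\sum_{i\notin I}a_i\varepsilon_i$. For each set $A$, the event $\{I=A\}$ and the prediction on that event are determined by $(Y_i)_{i\in A}$. Hence, given $\theta$, $I$ and the responses read, the unread errors are independent and standard Gaussian. It follows that $V_2$ is orthogonal to $\phi(E)$ and to $V_1$, and that $\mathbb EV_2^2=\mathbb E\sum_{i\notin I}a_i^2$. Therefore
$$P(|E|<t)=\mathbb E[\phi(E)V_1]\le t\Big(\frac{\pi^2}{\epsilon^2}+\mathbb E\sum_{i\in I}a_i^2\Big)^{1/2}.$$
Finally, $\sum_{i\in I}a_i^2\le\mu^2|I|+\sum_{i=1}^n1_{\{|a_i|>\mu\}}$. Remove the conditioning and apply Jensen's inequality. ■

***Proof of Theorem 4.1*** Apply Lemma 4.4 to each procedure with $t=1/(2T\sqrt{\mathcal I})$, and use a union bound. For some $\theta$, all $T$ squared errors are then at least $1/(4T^2\mathcal I)$ with probability at least $1/2$. It suffices to construct three families for which $1/\mathcal I$ is at least $c/k$, $c\Delta/\Lambda^2$ and $cR_n$ respectively, and to use the one with the largest bound.

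(a) *The term $1/k$.* Take any design of Lemma A.1, with $f\equiv1$, $\mu=1$ and $\varpi=0$.

(b) *The term $\Delta/\Lambda^2$.* By (a), we may assume that $k\Delta\ge1$. Put
$$r=\min\big\{(\sqrt k/n)^{1/(d+1)},\ k^{-\alpha/(2\alpha+2)}\big\}\in[1/n,1].$$
Then
$$\Delta=r/\sqrt k,\qquad r^{-d}/n\ge\Delta,\qquad k\Delta\le r^{-1/\alpha}.$$
Let $j\ge1$ be the first index with $\eta_j\le r$. By Bertrand's postulate there is a prime $q$ with $k\Delta\le q^2\le4k\Delta$. In particular, $q^2\le4\eta_j^{-1/\alpha}$. Put $g=\lceil j/\log_2q\rceil$, so that $g\le C\Lambda$.

We use the nearly orthogonal vectors of DeVore (2007). There are $q^g\ge2^j$ polynomials of degree less than $g$ over the field $\mathbb F_q$. Assign a different one to each binary word of length $j$. Let $U_j\in\mathbb R^{\mathbb F_q\times\mathbb F_q}$ be $q^{-1/2}$ times the indicator of the graph of the polynomial assigned to $(\omega_1,\dots,\omega_j)$. These are unit vectors. Two different polynomials agree at fewer than $g$ points, so vectors of different words have inner product in $[0,g/q]$.

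Take the design of Lemma A.1 with this $U_j$ and arbitrary other blocks. Let $f(x)$ be $q^{-1}$ times block $j$ of $x$. Since $\|\theta\|\le q$, each $\langle\theta,f\rangle$ is a linear functional of norm at most one, and it satisfies (H3). Lemma 4.4 applies with $\epsilon=c_0\eta_j/q$, $\mu=g/q$ and $\varpi=2^{-j}$. Hence
$$\frac1{\mathcal I}\ge c\min\Big\{\frac{r^2}{k\Delta},\ \frac{\Delta}{g^2},\ \frac{r^{-d}}n\Big\}\ge\frac{c\Delta}{\Lambda^2}.$$
This also proves the last assertion of the theorem.

(c) *The term $R_n$.* At every level $l$, let $U_l$ be the canonical basis vector indexed by the word $(\omega_{\lfloor\rho l\rfloor+1},\dots,\omega_l)$. Its dimension is $2^{l-\lfloor\rho l\rfloor}\le2\eta_l^{-1/\alpha}$, so Lemma A.1 applies.

Write $i=i_*$. Let $j_0=j$ be the first index with $\eta_j\le r_*$, and let $j_{l+1}=\lfloor\rho j_l\rfloor$. Then $\eta_{j_l}\asymp r_*^{\rho^l}$ for $l\le i$. By (a), we may take $n$ large enough that $j_0>\dots>j_i\ge0$. Put $H=\eta_{j_i}$.

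Let $z$ denote the first $d'$ coordinates of $x$, and let $y$ collect blocks $j_0,\dots,j_{i-1}$. On $\mathcal S$ we have $\|y\|\le CH$. For a word $w$ of length $j$, let $y_{l,w}$ be the coordinate of block $j_l$ indexed by $(w_{j_{l+1}+1},\dots,w_{j_l})$. For a word $v$ of length $j_i$, define
$$P_v(y)=2^{-(j-j_i)/2}\sum_{w\text{ extending }v}\theta_w\prod_{l=0}^{i-1}y_{l,w}.$$
The monomials are distinct, and the coefficient vector has Euclidean norm at most one. Thus $\|D^uP_v(y)\|\le C\|y\|^{i-u}$ for $u\le i$.

We need two cut-offs. The sets of values of $z$ belonging to different words $v$ are at distance at least $c_0H/2$. Mollifying the indicators of small neighbourhoods gives smooth functions $\Phi_v(z)$ with disjoint supports. Each equals one on its own set and satisfies $\|D^u\Phi_v\|\le CH^{-u}$ for $u\le\ell+1$.

A radial cut-off in $y$ would have large Hilbert–Schmidt derivatives. We use instead
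$$Q_v(y)=\sum_{u=0}^iH^{2(u-i)}\|D^uP_v(y)\|^2 ,$$
which is bounded on $\mathcal S$ by a constant $C_1$. Fix a smooth function $\Psi$ equal to one on $[0,C_1]$ and to zero on $[2C_1,\infty)$. On the set $\{Q_v\le2C_1\}$, we have $\|D^uP_v\|\le CH^{i-u}$ for every $u$. The Hilbert–Schmidt norm of a tensor product, or of a partial contraction of two tensors, is at most the product of their norms. Leibniz's rule therefore gives $\|D^uQ_v\|\le CH^{-u}$ on this set, for $u\le\ell+1$.

By the product and chain rules, the function
$$m_\theta(x)=c_1H^{s-i}\sum_v\Phi_v(z)\,\Psi(Q_v(y))\,P_v(y)$$
satisfies $\|D^um_\theta\|\le Cc_1H^{s-u}$ on $\mathcal H$ for $u\le\ell+1$. Consequently,
$$\|D^\ell m_\theta(x)-D^\ell m_\theta(x')\|\le Cc_1\min\{H^{s-\ell},\,H^{s-\ell-1}\|x-x'\|\}\le Cc_1\|x-x'\|^{s-\ell}.$$
So (H3) holds for a small enough constant $c_1$.

If $\omega$ begins with $w$, then $m_\theta(\mathcal X)=\epsilon\theta_w$, where
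$$\epsilon=c_1c_0^i\,H^{s-i}\,2^{-(j-j_i)/2}\prod_{l<i}\eta_{j_l}\ \asymp\ r_*^{(s-i)\rho^i+(1-\rho^i)d/2+G(i)}=r_*^{s^*}$$
by (A2). Apply Lemma 4.4 with $f$ equal to $\epsilon$ times the canonical vector indexed by $w$, with $\mu=0$ and $\varpi=2^{-j}$. This gives $1/\mathcal I\ge c\min\{\epsilon^2,2^j/n\}\ge cR_n$. ■

***Proof of Lemma 4.5*** For $u=0,\dots,n$, let $\widehat m_u$ and $\bar Y_u$ be the estimator (4) and the local constant estimator at $\mathcal X_u$, computed from the other $n$ pairs. By the symmetry of the construction, all the $\widehat m_u$ use the same matrix $S$. By exchangeability, the risk equals $(n+1)^{-1}\mathbb E\sum_u(\widehat m_u-m(\mathcal X_u))^2$.

Let $\mathbf m=(m(\mathcal X_u))_u$, and let $\mathbf 1$ be the vector of ones. Then
$$\widehat m_u-\mathbf m_u=-[(\mathrm{Id}-S)\mathbf m]_u-S_{uu}\mathbf m_u+\sum_{v\ne u}S_{uv}\varepsilon_v+\big\{[(\mathrm{Id}-S)\mathbf 1]_u+S_{uu}\big\}\bar Y_u .$$
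Given the covariates, $\mathbb E\bar Y_u^2\le2$. Also $\sum_{u,v}S_{uv}^2\le\operatorname{tr}S$, because $0\le S\le\mathrm{Id}$. The conditional expectation of the sum of squared errors is thus at most
$$C\big\{\|(\mathrm{Id}-S)\mathbf m\|^2+\|(\mathrm{Id}-S)\mathbf 1\|^2+\operatorname{tr}S\big\}.$$
The constant function one satisfies (H3). It remains to prove that $\|(\mathrm{Id}-S)\mathbf m\|^2\le C\,\mathrm{Cr}(J,\lambda)$ for every $m$ satisfying (H3).

The matrix $\Gamma_j$ is the Gram matrix of the vectors $F_j(x_u)$, where
$$F_j(x)=\bigoplus_{i=0}^\ell\gamma_{ji}\,e_{c_j(x)}\otimes(x-c_j(x))^{\otimes i}.$$
Let $T_z$ be the Taylor polynomial of $m$ of degree $\ell$ at $z$. Apply the scalar Taylor formula to the pairing of $D^im$ with a finite-rank tensor of norm one, and take the supremum. This gives
$$\|D^im(x)-D^iT_z(x)\|\le\|x-z\|^{s-i},\qquad0\le i\le\ell.$$
By (3), at each of the $n+1$ points, $m(x)$ differs by at most $H_J^s$ from
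$$T_{c_0(x)}(x)+\sum_{j=1}^J\big(T_{c_j(x)}-T_{c_{j-1}(x)}\big)(x).$$
The $j$th polynomial depends only on $c_j(x)$. Expanded about that point, its coefficient of degree $i$ has norm at most $\gamma_{ji}$. The displayed sum therefore equals $\sum_j\langle A_j,F_j(x)\rangle$ with $\|A_j\|^2\le(\ell+1)|\mathcal N_j|$.

Let $\mathbf F$ be the operator whose $u$th row is $\bigoplus_j\sqrt{\lambda_j}F_j(x_u)$. The vector of values of the sum is $\mathbf FA$, where $A=\bigoplus_jA_j/\sqrt{\lambda_j}$. Since $\mathbf F\mathbf F^*=\Gamma$, the operator $(\mathrm{Id}-S)\mathbf F=(\mathrm{Id}+\Gamma)^{-1}\mathbf F$ has norm at most one. Hence
$$\|(\mathrm{Id}-S)\mathbf m\|^2\le2(\ell+1)\sum_j\frac{|\mathcal N_j|}{\lambda_j}+2(n+1)H_J^{2s}\le C\,\mathrm{Cr}(J,\lambda).\qquad■$$

***Proof of Theorem 4.2*** By (H1), the expected number of responses used is at most $Lnh^d=k$. We bound $\inf\mathrm{Cr}$ for arbitrary points $x_0,\dots,x_n$ of $\mathcal S$.

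Suppose that $\{F_j(x_u)\}_u$ is $(N_j,w_j)$-flat for $j\le J$, with $w_j>0$. Project these vectors on the approximating subspaces and on their orthogonal complements. This writes $\Gamma=\Gamma'+\Gamma''$, with both terms positive semidefinite and
$$\operatorname{rank}\Gamma'\le\sum_jN_j,\qquad\operatorname{tr}\Gamma''\le(n+1)\sum_j\lambda_jw_j^2 .$$
By Weyl's inequalities, $\operatorname{tr}S\le\operatorname{rank}\Gamma'+\operatorname{tr}\Gamma''$. Take $\lambda_j$ within a factor two of $(w_j^2nH_j^d)^{-1/2}$. Since $|\mathcal N_j|\le CH_j^{-d}$,

$$\frac{\inf\mathrm{Cr}}n\le H_J^{2s}+C\sum_{j=0}^J\mathcal E_j,\qquad \mathcal E_j=\frac{N_j}n+\frac{w_j}{\sqrt{nH_j^d}}.\tag{A3}$$

Let $J\ge0$ be the first index with $H_J^{2s}\le R_n$. Then $J\le C\log n$.

(a) *The level $j=0$.* Here $nH_0^d\asymp k$. The components of degree zero span at most $Cn/k$ dimensions. For the other degrees, Lemma A.2(i) with $p=1$ allows
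$$\mathcal E_0\le C\Big(\frac1k+\frac{r^{-d}}n+\frac r{\sqrt k}\Big).$$
The choice $r=(\sqrt k/n)^{1/(d+1)}$ gives $C/k$ plus a multiple of the first entry of the minimum. Alternatively, Lemma A.2(ii) allows
$$\mathcal E_0\le C(U+1)^{\ell-1}\Big(\frac{2^U}k+\frac{2^{-\alpha U}}{\sqrt k}\Big).$$
The choice $2^U\asymp k^{1/(2\alpha+2)}$ gives the second entry.

(b) *The levels $j\ge1$.* By Lemma A.2(i), for any $r>0$ and fixed $p\ge0$ we may take $N_j=Cr^{-d}$ and $w_j=CH_j^{s-p}r^{G(p)}$. Let $p\in\{i_*,i_*+1\}$, write $r=r_*u$, and put $H_*=r_*^{\rho^{i_*}}$. By (A2),
$$\mathcal E_j\le CR_n\big\{u^{-d}+(H_j/H_*)^{p_0-p}\,u^{G(p)}\big\}.$$
Choosing $u$ to balance the two terms gives

$$\mathcal E_j\le CR_n\,(H_j/H_*)^{(p_0-p)d/(d+G(p))}.\tag{A4}$$

If $i_*=0$, then $s^*=s$ and $H_*=r_*$, so $H_j>H_*/2$ for $1\le j\le J$. Use (A4) with $p=1\ge p_0$. The sum over $j$ is at most $CR_n$ if $p_0<1$, and at most $CR_n\log n$ if $p_0=1$.

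If $i_*\ge1$, use $p=i_*<p_0$ at the levels with $H_j<H_*$. Their sum is at most $CR_n$. When $\rho=0$ we have $H_*=1$, and there are no other levels. When $\rho>0$, use $p=i_*+1\ge p_0$ at the remaining levels. Their sum is at most $CR_n$ if $p_0$ is not an integer, and at most $CR_n\log n$ if it is.

Insert (a) and (b) in (A3), and apply Lemma 4.5. ■

***Proof of Corollary 4.3*** We use the identity
$$k\Delta=\min\big\{(k^{d+2}/n^2)^{1/(2d+2)},\ k^{1/(2\alpha+2)}\big\}.$$
If $k\le n^{2/(d+2)}$, then $\Delta\le1/k$. If $k\ge cn^\gamma$ with $\gamma>2/(d+2)$, then $k\Delta$ grows at least as a power of $n$, and $\Lambda$ is bounded.

(i) The bounds follow from these remarks and the two theorems. For the removal of the logarithm, note that the stated conditions give $\iota=0$. If $s\le2$, then $\ell=1$. If $\alpha=1/d$, the first entry of $\Delta$ is the smaller one.

For fixed $\gamma$, one of the three terms of $\psi$ dominates for all $n$. The designs in parts (a) and (c) of the proof of Theorem 4.1 do not depend on $n$. Part (b) is needed only if $\gamma>2/(d+2)$, and then $k\Delta=r^{-\zeta}$ for a fixed $\zeta\in(0,1/\alpha]$. Carry out its construction at every level $j$, with a prime $q_j$ satisfying $\eta_j^{-\zeta}\le q_j^2\le4\eta_j^{-\zeta}$. At the level used for a given $n$ we have $q_j^2\asymp k\Delta$, so this one design serves for all $n$.

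(ii) The first entry of $\Delta$ is at most $R_n$ exactly when $k\ge R_n^{-2+1/s^*}$. The second is at most $R_n$ exactly when $k\ge R_n^{-1-1/(2\alpha+1)}$. Thus $\Delta\le R_n$ if and only if $k\ge k_n^*$. The inequality $s^*\le d(\alpha+1/2)$ gives $k_n^*\le n$, and Theorem 4.2 gives the sufficiency.

If $\mathcal R(n,k_n)=O(R_n)$, Theorem 4.1 first gives $1/k_n=O(R_n)$. Since $s^*>1$, it follows that $\Lambda$ is bounded. The theorem then gives $\Delta(n,k_n)=O(R_n)$, and hence $\liminf k_n/k_n^*>0$. If $\alpha=1/d$ and $s>1+d/2$, then $s^*=1+d/2$ and $k_n^*=n$, whereas an estimator with bandwidth $h\to0$ has budget $Lnh^d=o(n)$.

(iii) Such a procedure has budget $k=Lnh^d=Ln^{2\nu/(2\nu+d)}$, and $h^{2\nu}+1/(nh^d)=2L/k$. Since $2\nu/(2\nu+d)>2/(d+2)$, the quantity $\Lambda$ is bounded and $k\Delta$ grows as a power of $n$. The last assertion of Theorem 4.1 completes the proof. ■
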